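\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\paragraph{#1.}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\widetilde O}

\title{Learning to Route LLMs from Anonymous Retrials:\\
Minimax Regret of Contextual Queueing Bandits\\ without Attributed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
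User retrials are an attractive signal for learning to route queries to LLMs, because nobody has to be asked for a rating. Existing guarantees for contextual queueing bandits assume, however, that (1) each retrial is seen immediately and (2) it is attached to the response that caused it. We remove both assumptions. A dissatisfied user now returns after a random delay, may rephrase the query, and looks like a new user. We give an anytime algorithm, arrival-count elimination (\textbf{ACE}), whose only feedback is the number of arrivals in each round. It does not know the arrival rate, the delay distribution or the way queries are rephrased, and it works at every load below capacity. For feature dimension $d$ and delay distribution $g$, let $D=1/\sum_l g_l^2$. ACE has cumulative regret $\tO(\sqrt{d\min\{d,D\}\,t})$. With first-in-first-out service and independently redrawn contexts, its queue length regret is $\tO(\bar\tau\sqrt{d\min\{d,D\}/t})$, where $\bar\tau$ is one plus the mean delay. We prove lower bounds showing that both rates are optimal up to logarithms, for every $d$ and every finitely supported $g$. The price of anonymity is therefore the factor $\sqrt{\min\{d,D\}}$. A queue length regret of order $\tO(t^{-1/2})$, with a larger delay-dependent constant, also holds for arbitrary rephrasing.
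\end{abstract}

\section{Introduction}

A service that runs several large language models (LLMs) has to learn which model suits which query. Few users rate their answers, but users who dislike an answer tend to ask again. \citet{source} proposed learning from these retrials and modeled the resulting congestion as a contextual queueing bandit. They obtained an anytime queue length regret of $\tO(t^{-1/4})$. For logistic service, \citet{rate,wise} have since reached the optimal order $\tO(t^{-1/2})$.

In all these works the agent learns, at the end of a round, whether the answer it has just given was accepted. Statistically, this is a rating of every answer. Actual retrials are weaker evidence in two ways. First, they are late, and many other queries are answered in the meantime. Second, they are unlabeled: a user may open a new conversation and use different words. The conversation logs studied by \citet{source} have no retrial labels, and the links had to be reconstructed from hashed IP addresses and nearly identical prompts. Their conclusion lists latency and reformulation among the mechanisms that the theory should cover next.

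We ask whether routing can be learned when no retrial is ever linked to a response, and what the missing links cost. The agent then observes only that traffic rises or falls. The observation is also part of a feedback loop, since a retrial is itself a query that waits, is served, and may cause further retrials.

We obtain the following results.
\begin{itemize}
\item \emph{Arrival counts suffice.} For any rephrasing mechanism, any scheduling rule and any load below capacity, ACE keeps the expected queue length logarithmic and has cumulative regret $\tO(\sqrt{d\min\{d,D\}t})$. Here $1/D$ is the probability that two independent delays coincide.
\item \emph{The cost of anonymity is $\sqrt{\min\{d,D\}}$.} With attributed retrials the rate is $\sqrt{dt}$. We prove that the extra factor is necessary for every delay distribution. It depends on how dispersed the delay is, not on how long it is, and it never exceeds $\sqrt d$.
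\item \emph{The queue length regret still decays as $t^{-1/2}$.} When a retrial's context carries no trace of its origin and service is first-in-first-out (FIFO), we determine its optimal dependence on $d$, $g$ and $t$. With a constant that we do not optimize, the decay extends to arbitrary rephrasing. For users who either repeat or redraw their context, it also extends to joint routing and scheduling.
\end{itemize}

\section{Problem formulation}

There are $N$ LLMs, and $\cC=\{S\subseteq[N]:|S|=K\}$ is the set of assortments, where $1\le K<N$. A query with context $x$ has known features $\phi_1(x),\dots,\phi_N(x)\in\mathbb R^d$. As in \citet{source}, a user is dissatisfied with the probability of the outside option in a multinomial logit model,
\[
r_\theta(x,S)=\frac1{1+\sum_{j\in S}\exp(\phi_j(x)^\top\theta)} .
\]
Write $r=r_{\theta^*}$ for the true model and $r^*(x)=\min_S r(x,S)$. Queries wait in a buffer, and the system starts empty. Round $t$ has three steps.
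\begin{enumerate}
\item If the buffer is nonempty, the agent either \emph{pauses} or removes one query $x_t$ and serves it with an assortment $S_t$.
\item The served user retries ($I_t=1$) with probability $r_t=r(x_t,S_t)$ and otherwise leaves. A retrying user independently draws a delay $\tau_t\sim g$ on $\{0,\dots,L-1\}$ and a new context from a kernel $P(\cdot\mid x_t)$. The user is \emph{in orbit} until the end of round $t+\tau_t$.
\item A number $A(t)$ of fresh users arrive, with i.i.d.\ contexts from $\cD$. The $A(t)$ are i.i.d.\ Bernoulli or Poisson with mean $\lambda>0$. These users and the retrials now due join the buffer in random order.
\end{enumerate}
Set $I_t=r_t=0$ in rounds without service. Sums involving $x_u$ range over service rounds. The agent sees the contexts in the buffer, and hence the count
\[
Y_t=A(t)+\sum_{u\le t}I_u\one\{u+\tau_u=t\}.
\]
It never sees $I_t$, $\tau_t$, $A(t)$, user identities, or which response a user preferred. It does not know $\theta^*,\lambda,\cD,P,g$ or $L$.

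We call $P(\cdot\mid x)=\delta_x$ the \emph{repeat} kernel and $P(\cdot\mid x)=\cD$ the \emph{redraw} kernel. The repeat kernel with $L=1$ and Bernoulli arrivals gives the dynamics of \citet{source}. Define
\[
\bar\tau=1+\sum_l l\,g_l,\qquad D=\frac1{\sum_l g_l^2}\in[1,L],\qquad d_*=d\min\{d,D\}.
\]
A deterministic delay has $D=1$, and a uniform delay has $D=L$.

Let $Q(t)$ be the number of unresolved users, in the buffer or in orbit, at the start of round $t$. A \emph{scheduling rule} maps the ordered list of waiting contexts to one of its entries. FIFO and priority by a fixed score are examples. Unless stated otherwise, a rule is given, and the \emph{oracle} follows it, never pauses and always uses an optimal assortment. With $Q^*$ the oracle's queue length, the queue length regret and the cumulative regret are
\[
R_t=\E[Q(t)-Q^*(t)],\qquad \Reg_t=\sum_{u\le t}\E[\Delta_u].
\]
Here $\Delta_u=r_u-r^*(x_u)$ in a service round, $\Delta_u=1$ in a pause, and $\Delta_u=0$ if the buffer is empty.

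\begin{assumption}\label{a:bound}
$\|\phi_j(x)\|_2\le1$ for all $j$ and $x$, and $\|\theta^*\|_2\le B$ for a known $B$.
\end{assumption}

\begin{assumption}\label{a:span}
Almost surely, the features of every query lie in the range of $\Sigma=\E_{x\sim\cD}[\frac1N\sum_j\phi_j(x)\phi_j(x)^\top]\ne0$. Let $\sigma_0^2$ be the smallest nonzero eigenvalue of $\Sigma$.
\end{assumption}

\begin{assumption}\label{a:slack}
Let $m(x)=1+r^*(x)\int m(x')P(dx'\mid x)$ be the expected number of attempts needed from context $x$ under optimal routing. Then $\lambda\,\E_{x\sim\cD}[m(x)]\le1-\eps$ for some $\eps>0$.
\end{assumption}

These assumptions are in force throughout. Assumption~\ref{a:span} holds automatically for the repeat and redraw kernels, and $\sigma_0$ affects only how large $t$ must be. Assumption~\ref{a:slack} extends the capacity slack of \citet{wise}. If $\lambda\E[m(x)]>1$, work arrives faster than any policy can serve it.

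\section{Algorithm for contextual queueing bandits with anonymous retrials}

ACE (Algorithm~\ref{alg}) first obtains a rough model from a short, costly experiment. Afterwards it randomizes only between assortments that it cannot yet rank, and correlates this randomization with later arrival counts.

\begin{algorithm}[t]
\caption{One run of ACE}\label{alg}
\begin{algorithmic}[1]
\State Calibrate to obtain $\hat\lambda,\hat g,\theta_0$ and the candidate sets $\cC_1(\cdot)$
\State Route by $\hat S_1$ until the run has lasted $\ell^{16}$ rounds
\For{epoch $k=1,2,\dots$}
\State Planning pass ($n_k$ rounds): route by $\hat S_k$ and build $V_1,\dots,V_{J+1}$
\State Route by $\hat S_k$ for $\ell$ rounds
\State Measurement pass ($n_k$ rounds): play probes with independent or aligned signs
\State Route by $\hat S_k$ for $\ell$ rounds, compute $\hat\theta$ by \eqref{eq:est}, and form $\cC_{k+1}(\cdot)$
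\EndFor
\end{algorithmic}
\end{algorithm}

\para{Runs}
Draw $t_p$ uniformly from $\{2^p,\dots,2^{p+1}-1\}$, independently for $p\ge0$. Run $p$ starts in round $t_p$, is interrupted at $t_{p+1}$, and uses no earlier data. Its parameters are
\[
T=2^{p+2},\quad \iota=\log(NT),\quad \ell=\lceil 3T^{1/100}\rceil,\quad \alpha=\ell^{-5},\quad J=1+d\log_2T,\quad n_k=2^kJ\ell^{10}.
\]
Outside calibration, ACE never pauses and follows the scheduling rule.

\para{Calibration}
Repeat the following trial $\ell^{14}$ times. Serve nothing for $\ell+1$ rounds, and record the number of arrivals in the last of them. If there is at least one, serve the first of these arrivals in the next round with a uniformly random assortment. Record the counts $Y^{(0)},\dots,Y^{(\ell-1)}$ in that round and the following $\ell-1$ rounds, serving nothing else.

Let $\hat\lambda$ be the mean of the first recorded number over all trials. The other two estimates use the trials with a service. Let $\hat g$ be the probability vector proportional to the positive parts of the means of $Y^{(l)}-\hat\lambda$ (arbitrary if undefined). Let $\theta_0$ be the least squares fit of $r_\theta(x,S)$ to $\sum_l(Y^{(l)}-\hat\lambda)$ over $\|\theta\|_2\le B$. With $\hat r(x)=\min_Sr_{\theta_0}(x,S)$, the \emph{residual} of a later round $s$ is
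\[
e_s=Y_s-\hat\lambda-\sum_{u\le s}\hat g_{s-u}\,\hat r(x_u).
\]

\para{Candidates and probes}
Let $y=\phi_{j'}(x)-\phi_j(x)$. Calibration declares that $j'$ \emph{beats} $j$ at $x$ if $y^\top\theta_0>2\alpha$. An epoch with output $(\hat\theta,V)$ declares this if $y^\top\hat\theta>\iota^3\|y\|_{V^{-1}}$. The set $\cC_k(x)$ consists of the assortments in which no member is beaten by a nonmember, according to the declarations made before epoch $k$. If there is no such assortment, $\cC_k(x)=\cC_{k-1}(x)$. Let $\hat S_k(x)$ be the first element of $\cC_k(x)$ in a fixed order.

A \emph{probe} at $x$ is a pair $S^+,S^-\in\cC_k(x)$ with $S^+\setminus S^-=\{j\}$ and $S^-\setminus S^+=\{j'\}$. Its vector is
\[
z=\tfrac12\exp(\phi_j(x)^\top\theta_0)\,r_{\theta_0}(x,S^+)^2\,\bigl(\phi_{j'}(x)-\phi_j(x)\bigr),\qquad \|z\|_2\le\tfrac14 .
\]

\para{Planning pass}
Write $n=n_k$. Each pass consists of $J$ chunks of $n/J$ rounds. Start from $V_1=\alpha^{-2}\mathbf I$. For chunk $i$, choose at each $x$ a probe whose vector $z_i(x)$ maximizes $\|z\|_{V_i^{-1}}$, and put
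\[
\omega_i(x)=\frac{\|\hat g\|_2^2}{2}+\frac{1}{2\sqrt n\,\|z_i(x)\|_{V_i^{-1}}},\qquad M_i(x)=\omega_i(x)z_i(x)z_i(x)^\top .
\]
If no probe has a nonzero vector, set $z_i(x)=0$, $M_i(x)=0$ and $S^\pm=\hat S_k(x)$. Let $V_{i+1}=V_i+\sum_{u\in\text{chunk }i}M_i(x_u)$ and $V=V_{J+1}$.

\para{Measurement pass}
Chunk $i$ reuses the probes of planning chunk $i$. Round $u$ has the vector $z_u=z_i(x_u)$ and plays $S^{\xi_u}$ for a sign $\xi_u$. The chunk is cut into blocks of $\ell$ rounds. For each block $b$, a fair coin selects one of two ways to draw the signs and form a statistic $v_b$.
\begin{itemize}
\item \emph{Independent signs.} The $\xi_u$ are i.i.d.\ uniform, and $v_b=\sum_{u\in b}\xi_uz_uF_u$ with $F_u=\sum_l\hat g_le_{u+l}$.
\item \emph{Aligned signs.} Draw one $\zeta\sim\mathcal N(0,V_i^{-1})$ and set $\xi_u=\operatorname{sign}(z_u^\top\zeta)$. Then $v_b=\sqrt{\pi/(2n)}\,F\,V_i\zeta$, where $F$ is the sum of the residuals over $b$ and the next $\ell$ rounds.
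\end{itemize}
With sums over the measurement pass, the estimate is
\begin{equation}\label{eq:est}
H=\alpha^{-2}\mathbf I+\sum_i\sum_{u\in\text{chunk }i}M_i(x_u),\qquad \hat\theta=H^{-1}\Bigl(\alpha^{-2}\theta_0+\sum_bv_b\Bigr).
\end{equation}

We can now state the results. From here on, $C$ denotes constants that depend only on $K,B,\lambda,\eps$. ``Large $t$'' refers to a threshold polynomial in $d$, $L$, $\log N$ and $1/\sigma_0$ (Condition~\ref{cond}).

\begin{theorem}\label{thm:queue}
For the redraw kernel and FIFO service, ACE satisfies, for every large $t$,
\[
R_t\le C\,\bar\tau\,\log^6(Nt)\sqrt{d\min\{d,D\}/t}.
\]
\end{theorem}

\begin{theorem}\label{thm:cum}
For every kernel and every scheduling rule, ACE satisfies, for every large $t$,
\[
\Reg_t\le C\log^4(Nt)\sqrt{d\min\{d,D\}\,t},\qquad \E[Q(t)]\le C\bigl(\bar\tau+\log(Nt)\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
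There are absolute constants $c,C_1>0$ with the following property. Fix $d$, a distribution $g$ on $\{0,\dots,L-1\}$, and $t\ge C_1(dL)^{10}$. There is a finite family of instances, differing only in $\theta^*$, with $N=2$, $K=B=1$, Poisson arrivals, $\lambda=1/4$, $\eps=1/2$, $\sigma_0^2=1/d$, the redraw kernel and a FIFO oracle, such that every policy satisfies, on average over the family,
\[
\Reg_t\ge\frac{c\sqrt{d\min\{d,D\}\,t}}{\log^{3/2}t},\qquad
\sum_{s\le t+1}R_s\ge\frac{c\,\bar\tau\sqrt{d\min\{d,D\}\,t}}{\log^{3/2}t}.
\]
The policy may know everything except $\theta^*$, and may pause and reorder queries freely.
\end{theorem}

The first inequality matches Theorem~\ref{thm:cum}. The second matches the sum over time of the bound in Theorem~\ref{thm:queue}, so no anytime guarantee improves on that bound by more than logarithmic factors.

\begin{remark}
If retrials are attributed, one can use $e_u=I_u-\hat r(x_u)$, let $\hat g$ be the point mass at zero, and wait $\ell$ more rounds at the end of each epoch for the outcomes. The proof of Theorem~\ref{thm:cum} then gives $\tO(\sqrt{dt})$ for every $g$, the usual rate for linear contextual bandits \citep{chu}. So the factor $\sqrt{\min\{d,D\}}$ is caused by anonymity and not by delay.
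\end{remark}

\para{Comparison with previous works}
\citet{source} prove $\Reg_t=\tO(d^{3/2}\sqrt t)$ and a queue length regret with leading term $\tO(d^5t^{-1/4})$. The WISE algorithm of \citet{wise} attains $R_t=\tO(d/\sqrt t)$ for logistic service. Both need the outcome of each service. Since $\sqrt{d_*}\le d$, our dependence on $d$ and $t$ is at least as good although no outcome is observed. WISE has two advantages: its guarantee involves no eigenvalue, and it tracks the dependence on $\eps$. Both papers also learn the service order, which we address next.

\section{Algorithmic extensions}

Under a general kernel, one extra retrial can change the timing of many other users. We still obtain a decaying queue length regret, with a worse dependence on the delay.

We can also compete with the \emph{priority oracle} of \citet{source}, which serves a waiting query with the smallest $r^*(x)$. For this the agent is given $L$. Call a service in a planning pass \emph{isolated} if the query is alone in the buffer and the previous $L$ rounds of the pass had no service. Label it $1$ if nothing arrives in that round or the next $L-1$ rounds, and $0$ otherwise. In epoch $k$, fit the function $c\,(1-r_\theta(x,\hat S_k(x)))$ to these labels by least squares over $c\in[0,1]$ and $\|\theta\|_2\le B$. In epoch $k+1$, serve a waiting query with the largest fitted value. Use FIFO before epoch $2$. We call this variant ACE-S.

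\begin{theorem}\label{thm:ext}
There is a constant $\Gamma$, depending only on $K,B,\lambda,\eps,L$, such that $R_t\le\Gamma\log^8(Nt)\sqrt{d/t}$ for every large $t$ in both of the following cases:
\begin{enumerate}
\item[(i)] ACE, with any kernel and any scheduling rule;
\item[(ii)] ACE-S against the priority oracle, with $P(\cdot\mid x)=p\,\delta_x+(1-p)\cD$ for an unknown $p\in[0,1]$.
\end{enumerate}
\end{theorem}

Case (ii) with $p=L=1$ is the joint routing and scheduling problem of \citet{source}.

\section{Conclusion}

Routing can be learned from traffic volume alone, and losing the link between responses and retrials multiplies the minimax regret by $\sqrt{\min\{d,D\}}$, up to logarithms. The results have three limitations. The polynomial threshold on $t$ has a very large degree, so ACE establishes rates and is not tuned for deployment. Our bound on $\Gamma$ is at least exponential in $L$, and we do not know its true order. Finally, we assume that every dissatisfied user returns and that delays do not depend on the query. Silent abandonment remains open.

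\appendix

\section{Related work}

\para{Queueing bandits}
Queue length regret originates with \citet{qb}, and its contextual version with \citet{cqb}. Lemma~\ref{lem:compare} uses the policy-switching sum of the latter paper. From \citet{wise} we take the workload potential, the idea of exploring the widest surviving option, and the use of randomly placed restarts.

\para{Anonymous feedback}
For stochastic multi-armed bandits with known mean delay, \citet{pike} show that anonymity costs only an additive term. For adversarial losses spread over $L$ rounds, \citet{cgm} show that it costs a factor of order $\sqrt L$. \citet{garg} propose the contextual problem as a further direction. Our factor is constant for $d=1$ and equals $\sqrt L$ for uniform delays and $d\ge L$. In those models, the feedback does not create new decisions for the learner.

\para{Experimental design}
Separate planning and sampling passes appear in \citet{zan}. Centered randomization is used to cancel confounding in \citet{semi}. The weights $1/\|z\|_{V^{-1}}$ are a form of $\ell_1$ Lewis weights \citep{lewis}, and \citet{chen} use such weights for locally private regression and bandits.

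\section{Regret analysis}

This section is an informal guide to the proofs.

\para{Two measurements}
With independent signs, correlating the residuals with $\hat g$ recovers one outcome with a noise variance of order $D$. This gives a prediction error of order $\sqrt{dD/n}$ after $n$ rounds. With aligned signs, all services of a block respond to the same direction of $\theta^*$, and their total effect survives any dispersion of the delays. A block measures only one of $d$ directions, so the error is of order $d/\sqrt n$. ACE obtains the better of the two.

\para{The feedback loop}
A sign affects later queries only by changing an outcome. The probability of that change is the contrast being estimated, and the calibrated model predicts the later traffic up to $O(\alpha)$. The bias from the loop is therefore a small multiple of the contrast, and it shrinks as elimination proceeds.

\para{The lower bound}
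The counts reveal the signed contexts only after convolution with $g$. A fixed sequence keeps a fraction $1/D$ of its energy under this convolution. Routing and scheduling give the agent $O(\log t)$ bits of control per round, against $d$ random bits per context. This adds a fraction of only $O(\log t/d)$.

\section{Formal regret analysis}\label{sec:formal}

The lemmas of this section are proved in Appendix~\ref{sec:deferred}.

\begin{condition}\label{cond}
$t\ge C_0\,(dL\log(2N)/\sigma_0)^{c_1}$, where $c_1$ is a sufficiently large absolute constant and $C_0$ is a sufficiently large constant depending on $K,B,\lambda,\eps$.
\end{condition}

The constants are chosen so that in every run with $T\ge t^{1/8}$ we have $\iota\ge C$, and each of the finitely many monomials in $C,d,L,\iota,1/\sigma_0$ used below is at most $\ell$. In the next two subsections we condition on the start times and fix a run with $T\ge t^{1/4}$. Statements about a stage apply if the run reaches it. Note that $1/C\le r\le1-1/C$ and $1\le m\le C$.

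\subsection{Events}

\begin{lemma}[Calibration]\label{lem:cal}
In any run with $T\ge t^{1/8}$, with probability at least $1-T^{-20}$, the errors $|\hat\lambda-\lambda|$, $\|\hat g-g\|_1$ and $\|\theta_0-\theta^*\|_2$ are at most $\alpha$. Here $\theta^*$ is modified on $\ker\Sigma$ to agree with $\theta_0$, which changes no probability. On this event:
\begin{enumerate}
\item[(i)] $r(x,S)-r^*(x)\le C\alpha$ for $S\in\cC_1(x)$, and $|\hat r(x)-r^*(x)|\le C\alpha$;
\item[(ii)] for every probe, $\delta=\frac12(r(x,S^+)-r(x,S^-))$ satisfies $|\delta-z^\top\theta^*|\le C\alpha|\delta|$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Workload]\label{lem:work}
Under any policy and for any $T\ge2$, with probability at least $1-T^{-10}$,
\begin{equation}\label{eq:work}
Q(s)\le C(\bar\tau+\log T)+\max_{v\le s}\sum_{u=v}^{s-1}\bigl(C\Delta_u-\eps/2\bigr)\qquad\text{for all }s\le T.
\end{equation}
For our run of ACE there is an event $\cE$, of probability at least $1-T^{-9}$, on which calibration succeeds, no user is served more than $C\iota$ times, $Q\le\ell^{16}$ throughout the run, and $Q\le C(\bar\tau+\iota)$ from the start of epoch $1$ to the end of the run.
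\end{lemma}

For a function $f$, let $\nu(f)$ be $\lambda$ times the expected sum of $f$ over the queries of one user under optimal routing. The measure $\nu$ has mass at most $1$, and $\nu\ge\lambda\cD$. We also write $\cD(f)=\E_{x\sim\cD}[f(x)]$.

\begin{lemma}[Served contexts]\label{lem:lln}
Let $\mathcal I$ be an interval of rounds within the epochs, and let $f$ be a $[0,1]$-valued function determined before $\mathcal I$ starts. On $\cE$, outside an event of probability $T^{-30d}$,
\[
\Bigl|\sum_{u\in\mathcal I}f(x_u)-|\mathcal I|\,\nu(f)\Bigr|\le|\mathcal I|\,\nu(f)/\ell+\ell^2 .
\]
\end{lemma}

\subsection{Decrease in per-round regret}

For an epoch, let $w(x)$ be the largest $\|z\|_{V^{-1}}$ over its probes at $x$, or $0$ if there are none.

\begin{lemma}[Design]\label{lem:design}
For each completed epoch, on $\cE$ and outside an event of probability $T^{-12}$,
\[
(1-C/\ell)V\preceq H\preceq(1+C/\ell)V,\qquad \nu(w^2)\le CJD/n,\qquad \nu(w)\le CJ/\sqrt n .
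\]
\end{lemma}

The next lemma controls the feedback loop. Let $\delta_u$ be the value of $\delta$ for the probe of round $u$.

\begin{lemma}[Measurement]\label{lem:measure}
Condition on the history through a planning pass, with successful calibration, and fix $a$ with $\|a\|_V=1$. With probability at least $1-(NT)^{-30}$,
\[
|a^\top H(\hat\theta-\theta^*)|\le C\iota\Bigl(\iota+\|a\|_H^2+\frac1\ell\sum_u\delta_u^2\Bigr),
\]
where the sum is over the measurement pass.
\end{lemma}

\begin{proposition}\label{prop:gap}
Let $G_k(x)=\max_{S\in\cC_k(x)}r(x,S)-r^*(x)$. With probability at least $1-T^{-8}$, the event $\cE$ holds and, for every epoch $k$,
\[
\nu(G_k)\le C\iota^4\sqrt{d_*/n_k},\qquad n_k\,\nu(G_k^2)\le\ell .
\]
\end{proposition}

\begin{proof}
For $k=1$, use $G_1\le C\alpha$ and $n_1=2J\alpha^{-2}$. Suppose that the second bound holds for a completed epoch $k$. Since $|\delta_u|\le G_k(x_u)\le C\alpha$, Lemma~\ref{lem:lln} applied to $(G_k/C\alpha)^2$ gives $\sum_u\delta_u^2\le3\ell$. By Lemma~\ref{lem:design}, the bound of Lemma~\ref{lem:measure} is then at most $C\iota^2$.

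Put $\mathsf e=H(\hat\theta-\theta^*)$. Taking for $a$ the columns of $V^{-1/2}$ gives $\|\mathsf e\|_{V^{-1}}\le C\iota^2\sqrt d$. For a fixed $y\ne0$, taking $a=V^{-1}y/\|y\|_{V^{-1}}$ gives
\begin{equation}\label{eq:conf}
|y^\top(\hat\theta-\theta^*)|\le|y^\top V^{-1}\mathsf e|+\frac C\ell\|y\|_{V^{-1}}\|\mathsf e\|_{V^{-1}}\le\iota^3\|y\|_{V^{-1}}.
\end{equation}
Each context has at most $N^2$ feature differences $y$. By Fubini's theorem and Markov's inequality, with probability at least $1-T^{-12}$ the contexts for which one of the corresponding applications of Lemma~\ref{lem:measure} fails have $\nu$-measure at most $T^{-10}$.

Consider an $x$ for which \eqref{eq:conf} holds for all differences in epochs $1,\dots,k$. Every declaration at $x$ then agrees strictly with the true utilities $\phi_j(x)^\top\theta^*$, so the optimal assortments survive. Let $S\in\cC_{k+1}(x)$ be suboptimal, and obtain $S'$ by exchanging its worst member $j$ for the best nonmember $j'$. No nonmember of $S'$ beats $j'$, and $j$ beats no member of $S'$. Hence $S'\in\cC_{k+1}(x)\subseteq\cC_k(x)$, and $(S,S')$ is a probe of epoch $k$.

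Since $j'$ was not declared to beat $j$, their utilities differ by at most $2\iota^3\|y\|_{V^{-1}}\le C\iota^3w(x)$. At most $K$ such exchanges lead to an optimal assortment, so $G_{k+1}(x)\le C\iota^3w(x)$. Lemma~\ref{lem:design} and $\nu(w)\le\nu(w^2)^{1/2}$ now give
\[
\nu(G_{k+1})\le C\iota^3\min\{\sqrt{JD},J\}/\sqrt{n_k},\qquad n_{k+1}\nu(G_{k+1}^2)\le C\iota^6JD\le\ell .
\]
Use $J\le Cd\iota$ and a union bound over the at most $\log_2T$ epochs.
\end{proof}

\subsection{Queue length regret analysis}

The \emph{count state} consists of the buffer size and the remaining delays of the users in orbit.

\begin{lemma}[Decomposition]\label{lem:compare}
Consider the redraw kernel and the FIFO oracle. Put $\bar r=\cD(r^*)$, and let $\varphi:\mathbb N\to\mathbb R$ have increments in $[1/2,1]$. There are nonnegative functions $\psi_{u,s},\psi'_{u,s}$ of the count state in round $u$, depending on $\theta^*$ only through $\bar r$, such that every policy satisfies
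\[
\E[\varphi(Q(s))-\varphi(Q^*(s))]=\sum_{u<s}\E\bigl[\one\{\text{service at }u\}(r_u-\bar r)\psi_{u,s}+\one\{\text{pause at }u\}\psi'_{u,s}\bigr].
\]
Moreover,
\[
\psi_{u,s},\,\psi'_{u,s}\le\frac{C(\bar\tau+Q(u))}{s-u},\qquad
\frac{\bar\tau}2\le\sum_{s=u+1}^{u+L}\psi_{u,s}\le\sum_{s>u}\psi_{u,s}\le C(\bar\tau+Q(u)).
\]
\end{lemma}

We now average over the start times. Fix a round $u\ge t^{1/4}$. At most two runs can contain it. Each has $u<T\le4u$ and starts in any given round with probability at most $4/u$. Let $\mathcal A_u$ be the event that $u$ lies in an epoch, and let $k(u)$ be that epoch. Epoch $k$ lasts at most $4n_k$ rounds, the $n_k$ double, and $n_{k(u)}\le Cu$. Therefore
\begin{equation}\label{eq:age}
\Pr(\mathcal A_u^c)\le Cu^{-0.84},\qquad \E\bigl[\one_{\mathcal A_u}n_{k(u)}^{-1/2}\bigr]\le Cu^{-1/2}.
\end{equation}
Also $\ell^{16}\le Cu^{0.16}$. Since $\E[Q(u)^2]\le Cu^2$, an event of probability $O(u^{-6})$ contributes $O(u^{-2})$ to $\E[Q(u)]$. We use this to discard failure events.

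\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Under FIFO, ACE uses a context only when serving it. With the redraw kernel we may therefore draw $x_u\sim\cD$ at the moment of service. Given the history before this draw, $r_u-\bar r$ has the same mean as $\Delta_u$, and on $\mathcal A_u$ this mean is at most $\cD(G_{k(u)})\le\nu(G_{k(u)})/\lambda$. Lemma~\ref{lem:compare} with $\varphi(q)=q$ gives
\[
R_t\le\sum_{u<t}\frac{C}{t-u}\,\E\bigl[(\bar\tau+Q(u))\Delta_u\bigr].
\]
For $u<t^{1/4}$ the expectation is at most $\bar\tau+u$, so these terms total at most $C\bar\tau/\sqrt t$. For larger $u$, Lemma~\ref{lem:work}, Proposition~\ref{prop:gap} and \eqref{eq:age} bound it by
\[
C\bar\tau\log^5(Nt)\sqrt{d_*/u}+C\bar\tau u^{-0.68}.
\]
Finally, $\sum_{u<t}(t-u)^{-1}u^{-1/2}\le Ct^{-1/2}\log t$.
\end{proof}

\subsection{Cumulative regret analysis}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
The runs with $T\le\sqrt t$ end before round $\sqrt t$. In any other run, apply Lemma~\ref{lem:lln} to $G_k$ on epoch $k$. By Proposition~\ref{prop:gap}, the expected regret of the run is at most
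\[
1+\ell^{16}+\sum_k\bigl(C\iota^4\sqrt{d_*n_k}+\ell^2\bigr)\le C\iota^4\sqrt{d_*T}.
\]
Sum over the dyadic values $T\le4t$. The bound on $\E[Q(t)]$ follows from Lemma~\ref{lem:work} and \eqref{eq:age}.
\end{proof}

\subsection{Lower bounds}

In this subsection all constants are absolute. Let $\cD$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\phi_1(x)=x$ and $\phi_2(x)=-x$. Take $\theta^*=\gamma\sigma$ with $\sigma$ uniform on $\{\pm1\}^d$, where
\[
\gamma=c_0\sqrt{d_*/(t\log^3t)},\qquad \eta=\gamma\sqrt d\ge|x^\top\theta^*|.
\]
The constant $c_0$ is chosen small, and then $C_1$ is chosen large. Expectations include $\sigma$. Write $\xi_u=1$ if LLM~1 is used in round $u$, and $\xi_u=-1$ otherwise. Then
\begin{equation}\label{eq:lin}
r_u=\tfrac12-\tfrac\gamma4\,\xi_ux_u^\top\sigma+O(\eta^3).
\end{equation}
Khintchine's inequality gives $\E_{x\sim\cD}|x^\top\sigma|\ge1/\sqrt2$. Thus $\bar r\le1/2-\gamma/6$, and $\bar r$ does not depend on $\sigma$. Assumption~\ref{a:slack} holds with $\eps=1/2$.

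We give the agent extra information. At each service, with probability $1/2-\eta$, there is an \emph{open} retrial, which is announced at once together with its delay. Otherwise we set $\chi_u=1$, and there is a \emph{hidden} retrial with probability
\[
q_u=\frac{r_u-1/2+\eta}{1/2+\eta}\in[0,4\eta].
\]
In all other rounds $\chi_u=0$. The dynamics are unchanged. Let $\cO$ denote all observations through round $t$, including the announcements and the agent's randomness, and let $\bar\sigma=\E[\sigma\mid\cO]$.

\begin{lemma}[Information]\label{lem:info}
Every policy satisfies $\E\sum_{u\le t}|x_u^\top\bar\sigma|\le Cc_0\,t/\log t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Cumulative regret.} In a service round, $\Delta_u\ge\frac\gamma5(|x_u^\top\sigma|-\xi_ux_u^\top\sigma)$. At most $Q(t+1)$ fresh queries remain unserved, so
\[
\E\sum_{u\le t}|x_u^\top\sigma|\ge t/6-\sqrt d\,\E[Q(t+1)].
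\]
By \eqref{eq:work}, $\E[Q(t+1)]\le C(L+\log t+\Reg_t)$. Also $\E\sum_u\xi_ux_u^\top\sigma=\E\sum_u\xi_ux_u^\top\bar\sigma$. Lemma~\ref{lem:info} yields
\[
\Reg_t\ge\tfrac\gamma5\,(1/6-Cc_0)\,t-C\eta\,(L+\log t+\Reg_t).
\]
Hence $\Reg_t\ge\gamma t/C$.

\emph{Queue length regret.} By \eqref{eq:work}, there is $M=C(\bar\tau+\log t)$ with $\sum_{s\le t+1}\E(Q^*(s)-M)^+\le1$. Put $\Omega=\sum_{s\le t+1}\E(Q(s)-M)^+$. Apply Lemma~\ref{lem:compare} to $\varphi(q)=q-\frac12(q-M)^+$, drop the pause terms, and sum over $s$. With $W_u=\sum_{s=u+1}^{t+1}\psi_{u,s}$,
\[
\sum_{s\le t+1}R_s\ge\frac\Omega2-1+\E\sum_{u\le t\text{ served}}(r_u-\bar r)W_u .
\]
Obtain $W_u'$ by evaluating $W_u$ at the count state with the hidden retrials removed from the orbit, and capping the result at $CM$. Then $W'_u$ is $\cO$-measurable, and $W_u'\ge\bar\tau/2$ for $u\le t-L$. A hidden retrial is in orbit with probability at most $4L\eta$, and $W_u\le CM+C(Q(u)-M)^+$. Since $|r_u-\bar r|\le\eta$, replacing $W_u$ by $W'_u$ costs at most $C\eta\Omega+CtML\eta^2$.

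By \eqref{eq:lin}, $\E[r_u-\bar r\mid\cO]\ge\gamma/7-\gamma|x_u^\top\bar\sigma|/4$. The expected number of services is at least $t/4-\E[Q(t+1)]\ge t/4-M-\Omega$. Using Lemma~\ref{lem:info} and $M\le C\bar\tau\log t$,
\[
\sum_{s\le t+1}R_s\ge\frac{\gamma\bar\tau}{14}\Bigl(\frac t4-M-L\Bigr)-Cc_0\gamma\bar\tau t-CtML\eta^2-1+\Bigl(\frac12-C\eta-\gamma\bar\tau\Bigr)\Omega .
\]
For small $c_0$ and $t\ge C_1(dL)^{10}$, the last term is nonnegative and the rest is at least $\gamma\bar\tau t/100$.
\end{proof}

\subsection{General kernels and scheduling}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Below, $\Gamma$ may grow from line to line, $\iota=\log(Nt)$, and $h=\lceil\Gamma\iota^2\rceil$ for a sufficiently large $\Gamma$. Proposition~\ref{prop:gap} also holds for ACE-S, because its proof only needs the scheduling rule to be fixed within each epoch. Let $q(\pi,\rho)$ be the expected queue length after $h$ rounds in an initially empty system with scheduling rule $\pi$ and retrial probability $\rho(x)$.

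\emph{Step 1: forgetting the initial state.} Take two independent systems that never pause, have $\Delta_u\le C\alpha$, and start with $Q\le C(\bar\tau+\iota)$. The orbit holds fewer than $L$ users. By \eqref{eq:drift} below, each workload $\Phi$ thus has drift at most $-\eps/2$ whenever $Q\ge L$. Its increments are subexponential. For small constants $c,c'>0$, the sum $\Psi=e^{c\Phi}+e^{c\Phi'}$ therefore satisfies
\[
\E[\Psi(s+1)\mid\text{past}]\le(1-c')\Psi(s)+\Gamma .
\]
By Markov's inequality, $\Psi\le e^{\Gamma\iota}$ during all $h$ rounds, except with probability $t^{-11}$. From any such state, $\Psi\le\Gamma$ holds $\Gamma\iota$ rounds later with probability at least $1/2$. With probability at least $1/\Gamma$, a further $\Gamma$ rounds then bring no fresh arrival and no new retrial, which empties both systems. Repeating this $\Gamma\iota$ times, both are empty in a common round among the first $h$, except with probability $t^{-10}$.

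\emph{Step 2: perturbing the retrial probabilities.} Start two empty systems with the same scheduling rule. Give them the same users, with the same successive contexts, delays, ordering labels and uniform variables deciding the retrials. Let the first use $r^*$, and let the second always use a probability within $f(x)$ of $r^*(x)$. They agree until a uniform variable falls within $f(x)$ of $r^*(x)$. Over $h$ rounds this has probability at most $2h\nu(f)$. The number of fresh arrivals exceeds $Ch$ with exponentially small probability, so the expected queue lengths differ by at most $Ch^2\nu(f)+1/t$.

\emph{Step 3: case (i).} As in \eqref{eq:age}, the interval $[t-h,t]$ lies in a single epoch $k\ge2$ except with probability $C(t^{0.16}+h\iota)/t$. By Lemma~\ref{lem:work}, the exception contributes at most $\Gamma\iota^3/\sqrt t$ to $\E[Q(t)]$. Otherwise, let $\pi$ be the rule of that epoch. Start an empty $(\pi,r^*)$ system in round $t-h$. Run it independently of ours until both are empty, and couple them as in Step~2 afterwards. Given a history with $Q(t-h)\le C(\bar\tau+\iota)$, the mean of $Q(t)$ is then at most
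\[
q(\pi,r^*)+Ch^2\nu(G_k)+\Gamma/t .
\]
The same coupling gives $\E[Q^*(t)]\ge q(\pi^*,r^*)-\Gamma/t$, where $\pi^*$ is the oracle's rule. In case (i), $\pi=\pi^*$. Proposition~\ref{prop:gap}, \eqref{eq:age} and $d_*\le dL$ finish this case.

\emph{Step 4: case (ii).} It remains to bound $q(\pi,r^*)-q(\pi^*,r^*)$. The system is empty in the round before an isolated service, and each label is determined before the next isolated query arrives. The samples of epoch $k-1$ are therefore an initial segment of an i.i.d.\ sequence. They have $x\sim\cD$ and label mean $c_*(1-r(x,\hat S_{k-1}(x)))$, where $c_*=\Pr(A(1)=0)^L\ge1/\Gamma$.

Extend the event in Step~1 by $L$ rounds without arrivals and then a single arrival. This shows that there are at least $\lfloor n_{k-1}/h\rfloor$ samples, except with probability $O(t^{-8})$. Let $\hat f$ be the fitted function and $\rho=1-\min\{1,\hat f/c_*\}$. Lemma~\ref{lem:ls}, with a union bound over the sample size, gives
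\[
\cD(|\rho-r^*|)\le\Gamma\sqrt{hd\iota/n_{k-1}}+\cD(G_{k-1})\le\Gamma\iota^4\sqrt{d/n_k}.
\]
Since $P$ preserves $\cD$, we have $\nu\le C\cD$. By Step~2, $q(\pi,r^*)\le q(\pi,\rho)+Ch^2\cD(|\rho-r^*|)+1/t$.

Both $(\pi,\rho)$ and $(\pi^*,r^*)$ always serve a query with the smallest retrial probability. Under the present kernel, a retrial either keeps that probability or redraws it. Hence $q(\pi,\rho)$ and $q(\pi^*,r^*)$ depend only on the distributions of $\rho(x)$ and $r^*(x)$. Realize both systems with uniform contexts on $[0,1]$, the smallest context served first, and the two quantile functions as retrial probabilities. The quantile functions are at $L^1$ distance at most $\cD(|\rho-r^*|)$, so Step~2 applies again. Altogether $q(\pi,r^*)-q(\pi^*,r^*)\le\Gamma\iota^8\sqrt{d/n_k}$. Average over the start times using \eqref{eq:age}.
\end{proof}

\section{Deferred proofs for Appendix~\ref{sec:formal}}\label{sec:deferred}

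Except in the proof of Lemma~\ref{lem:info}, the history includes the outcome, delay and next context of every past service.

\subsection{Proof of Lemma~\ref{lem:cal}}

Since $\ell\ge L$, the orbit is empty after the first $\ell$ rounds of a trial. The trials are therefore i.i.d., and a served context has distribution $\cD$. Given the served pair, $Y^{(l)}$ has mean $\lambda+g_l\,r(x,S)$. By Bernstein's inequality, with probability at least $1-T^{-21}$, at least $\ell^{14}/C$ trials have a service and all the sample means have error at most $C\sqrt\iota\,\ell^{-7}$. This gives $|\hat\lambda-\lambda|\le\alpha$ and $\|\hat g-g\|_1\le C\sqrt\iota\,\ell^{-6}\le\alpha$.

Each regression label is $r(x,S)$, plus centered noise of subexponential norm at most $C\sqrt\ell$, plus an offset of size at most $C\sqrt\iota\,\ell^{-6}$. By Lemma~\ref{lem:ls}, $\E_{x,S}(r_{\theta_0}-r)^2\le Cd\iota\,\ell^{-12}$. For uniform $S$ and any real numbers $b_j$,
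\[
\E_S\Bigl(\sum_{j\in S}b_j\Bigr)^2=\frac{K(N-K)}{N(N-1)}\sum_jb_j^2+\frac{K(K-1)}{N(N-1)}\Bigl(\sum_jb_j\Bigr)^2\ge\frac1N\sum_jb_j^2 .
\]
Taking $b_j=e^{\phi_j^\top\theta_0}-e^{\phi_j^\top\theta^*}$ shows that $\|\theta_0-\theta^*\|_\Sigma^2\le Cd\iota\,\ell^{-12}\le\sigma_0^2\alpha^2$.

For $S\in\cC_1(x)$, no nonmember exceeds a member in true utility by more than $4\alpha$. Together with the Lipschitz continuity of $r_\theta$, this gives (i). In a probe, the utilities of $j$ and $j'$ differ by at most $4\alpha$. The derivative of $r$ with respect to a member's utility $u$ is $-e^ur^2$. It changes by a factor $1+O(\alpha)$ when all utilities move by $O(\alpha)$. The mean value theorem gives (ii). \qed

\subsection{Proof of Lemma~\ref{lem:work}}

Let $\Phi(s)$ be the sum of $m(x)$ over the unresolved users, where a user in orbit has the context of the coming retrial. Then $Q\le\Phi\le CQ$. A service changes $\Phi$ by $-m(x_u)+r_u\int m\,dP(\cdot\mid x_u)\le-1+C\Delta_u$ in expectation. So in every round with a nonempty buffer, including pauses,
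\begin{equation}\label{eq:drift}
\E[\Phi(u+1)-\Phi(u)\mid\text{history and decision}]\le-\eps+C\Delta_u .
\end{equation}
The centered increments are subexponential with norm at most $C$. By an exponential supermartingale and a union bound, their sum over each interval $[v,s)\subseteq[1,T]$ is at most $\eps(s-v)/2+C\log T$, except with probability $T^{-11}$.

Draw a delay for every round. The orbit at time $v$ has size at most $\sum_{u<v}\one\{\tau_u\ge v-u\}$, a sum of independent indicators with mean at most $\bar\tau$. This is at most $C(\bar\tau+\log T)$ for all $v\le T$, except with probability $T^{-11}$. Summing \eqref{eq:drift} from the last round with an empty buffer proves \eqref{eq:work}.

For ACE, we also require the success of every completed calibration in the runs with parameter in $[\sqrt T,T]$. Then a summand in \eqref{eq:work} is at most $-\eps/4$ unless $u<\sqrt T$ or $u$ is a calibration round. There are at most $C\iota\ell^{15}$ calibration rounds.

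Let $s$ be in our run, so that $s\ge T/4$. Sums starting before $\sqrt T$ are negative, and the others are at most $C\iota\ell^{15}-\eps(s-v)/4$. Hence $Q(s)\le\ell^{16}$. Once the run has lasted $\ell^{16}$ rounds, any sum that includes a calibration round has at least $\ell^{16}/2$ terms and is negative. The maximum in \eqref{eq:work} is then zero. Finally, each attempt succeeds with probability at least $1/C$, which bounds the number of attempts per user. \qed

\subsection{Proof of Lemma~\ref{lem:lln}}

Give each user in advance a Markov chain $x^1\sim\cD,x^2,\dots$ with kernel $P$, and independent uniform variables $U^1,U^2,\dots$. The user retries after attempt $j$ if $U^j$ is at most the retrial probability of that attempt. Let $n^-$ be the first $j$ with $U^j>r^*(x^j)$, and $n^+$ the first $j$ with $U^j>(1+C\alpha)r^*(x^j)$. With $j_0=\lceil C\iota\rceil$, put $f^\pm=\sum_{j\le n^\pm\wedge j_0}f(x^j)$.

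These variables are i.i.d.\ across the users arriving during $\mathcal I$, whatever the order and timing of service. Comparing the probabilities of reaching attempt $j$ gives
\[
\nu(f)-1/T\le\lambda\E[f^-]\le\lambda\E[f^+]\le(1+C\alpha)^{j_0}\nu(f).
\]
On $\cE$, at most $C(\bar\tau+\iota)$ users are present at either end of $\mathcal I$. With $\sum f^\pm$ taken over the users arriving during $\mathcal I$, Lemma~\ref{lem:cal}(i) gives
\[
\sum f^--Cj_0(\bar\tau+\iota)\le\sum_{u\in\mathcal I}f(x_u)\le\sum f^++Cj_0(\bar\tau+\iota).
\]
The sums $\sum f^\pm$ are compound binomial or compound Poisson with jumps in $[0,j_0]$. By Bernstein's inequality, each differs from its mean $\mu$ by at most $\mu/(3\ell)+C\ell j_0d\iota$, except with probability $T^{-30d}/2$. The additive terms total at most $\ell^2$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

If $\|V_i\|\le2n$, then $\|M_i(x)\|\le\frac12\|z\|_2^2+\frac12\|z\|_2\sqrt{\|V_i\|/n}\le1$. Since $\alpha^{-2}\le n$, induction gives both bounds for all $i$.

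Let $\bar V=\alpha^{-2}\mathbf I+(n/J)\sum_i\nu(M_i)$. Apply Lemma~\ref{lem:lln} to $a^\top M_ia$ on chunk $i$ of each pass, for $a$ in a $T^{-2}$-net of the unit sphere. For every unit vector $a$, both $a^\top Va$ and $a^\top Ha$ are then within $a^\top\bar Va/\ell+J\ell^2+1$ of $a^\top\bar Va$. As $\bar V\succeq\ell^{10}\mathbf I$, the first claim follows.

Next put
\[
f_i(x)=\operatorname{tr}(V_i^{-1}M_i(x))=\frac{\|\hat g\|_2^2}2\|z_i(x)\|_{V_i^{-1}}^2+\frac{\|z_i(x)\|_{V_i^{-1}}}{2\sqrt n}\le\alpha^2 .
\]
If the sum of $f_i(x_u)$ over planning chunk $i$ is at least $1$, then $\det V_{i+1}\ge2\det V_i$. But $\det V/\det V_1\le T^d<2^J$, so some chunk has a sum below $1$. Lemma~\ref{lem:lln}, applied to every $f_i/\alpha^2$, gives $\nu(f_i)\le3J/n$ for that chunk. The remaining claims follow from $w(x)\le\|z_i(x)\|_{V_i^{-1}}$ and $\|\hat g\|_2^2\ge1/(2D)$. \qed

\subsection{Proof of Lemma~\ref{lem:measure}}

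Fix a block $b$ in chunk $i$. Until Step~4, expectations are conditional on the history up to $\ell$ rounds before the block starts, and sums over $u$ range over the block. Define
\begin{gather*}
\Pi_b=\sum_ua^\top M_i(x_u)\theta^*,\qquad X_b=a^\top v_b-\Pi_b,\qquad
U_b=\frac\ell n+\|\hat g\|_2^2\sum_u(a^\top z_u)^2+\frac1\ell\sum_u\delta_u^2,\\
\Xi=\sum_u|\delta_u|,\qquad Z=n^{-1/2}+\sum_u|a^\top z_u|.
\end{gather*}
We have $\|a\|_2\le\alpha$, $\|a\|_{V_i}\le1$, $|a^\top z_u|\le\|z_u\|_{V_i^{-1}}$ and $\|\hat g\|_2^2\ge1/\ell$. With Lemma~\ref{lem:cal} and the Cauchy--Schwarz inequality, these give
\begin{equation}\label{eq:sizes}
\Xi,Z\le C\ell\alpha,\qquad \Xi^2,Z^2\le2\ell^2U_b,\qquad |\Pi_b|\le C\,\Xi Z,\qquad 1/T\le U_b\le C\ell\alpha^2 .
\end{equation}

\emph{Step 1: a neutral block.} In the block, $r_u=r_u^0+\xi_u\delta_u$, where $r_u^0$ is the average over the two assortments of the probe. Let $\E_0$ refer to the system in which the retrial probability in this block is $r_u^0$ and nothing else is changed. Under $\E_0$, the trajectory of contexts, outcomes and residuals through the following $\ell$ rounds is independent of the block's \emph{seed}, meaning its coin, its uniform signs and $\zeta$. Indeed, the scheduling rule sees only the buffer, the other blocks have their own seeds, and the residuals do not involve the assortments played.

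The true law has density
\[
\prod_u(1+\xi_u\delta_us_u)=1+\sum_u\xi_u\delta_us_u+O(\Xi^2),\qquad s_u=\frac{I_u-r_u^0}{r_u^0(1-r_u^0)},
\]
with respect to the neutral law. In particular, the density is $1+O(\ell\alpha)$.

\emph{Step 2: the residuals.} Under either law, let $\tilde r_v$ be the retrial probability in force in round $v$. By Lemma~\ref{lem:cal},
\begin{equation}\label{eq:res}
e_s=A(s)-\lambda+\sum_{v=s-L+1}^{s}\bigl(I_v\one\{v+\tau_v=s\}-\tilde r_vg_{s-v}\bigr)+O(\alpha).
\end{equation}
Take fixed weights $c=(c_s)$ on the block and the next $\ell$ rounds. Up to $O(\alpha\|c\|_1)$, the sum $\sum_sc_se_s$ is a sum of martingale differences from rounds after the conditioning time. They have subexponential norm at most $C\|c\|_\infty$, and their conditional variances total at most $\lambda\|c\|_2^2+\sum_{v,l}g_lc_{v+l}^2\le2\|c\|_2^2$. The retrial terms are bounded and the arrival terms are independent, so the Freedman and Bernstein inequalities apply to them respectively. Thus $F_u/\|\hat g\|_2$ and $F/\sqrt\ell$ have subexponential norm at most $C$.

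Under $\E_0$, condition on the history through the selection of $x_u$. The variable $s_u$ is bounded, centered, and uncorrelated with every martingale term in \eqref{eq:res} except the one with $v=u$. Since $\E_0[s_uI_u\mid\cdot\,]=1$, we get $\E_0[s_ue_s\mid\cdot\,]=g_{s-u}+O(\alpha)$. Hence
\begin{equation}\label{eq:resp}
\E_0[s_uF_u\mid\cdot\,]=\|\hat g\|_2^2+O(\alpha),\qquad \E_0[s_uF\mid\cdot\,]=1+O(\ell\alpha).
\end{equation}

\emph{Step 3: moments of $X_b$.} Multiply $a^\top v_b$ by the density, and average over the seed first. The constant term contributes zero. For the linear term, use $\E[V_i\zeta\operatorname{sign}(z^\top\zeta)]=\sqrt{2/\pi}\,z/\|z\|_{V_i^{-1}}$. Its contribution is
\[
\frac12\,\E_0\sum_{u:z_u\ne0}(a^\top z_u)\,\delta_us_u\Bigl(F_u+\frac{F}{\sqrt n\,\|z_u\|_{V_i^{-1}}}\Bigr)=\E_0[\Pi_b]+O\bigl(\ell\alpha\,\E_0[\Xi Z]\bigr),
\]
by \eqref{eq:resp} and Lemma~\ref{lem:cal}(ii).

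Given the trajectory, the mean of $|a^\top v_b|$ is at most $Z\max\{|F|,\max_u|F_u|\}$. By Step~2, the remainder $O(\Xi^2)$ therefore contributes at most $C\iota\ell^{3/2}\alpha\,\E_0[\Xi Z]+T^{-10}$. Also $|\E[\Pi_b]-\E_0[\Pi_b]|\le C\ell\alpha\,\E_0[\Xi Z]$. Since $\alpha=\ell^{-5}$, \eqref{eq:sizes} gives
\[
|\E[X_b]|\le C\iota\ell^{7/2}\alpha\,\E[U_b]+T^{-10}\le\E[U_b].
\]
For the second moment, averaging over the seed gives
\[
\E_0(a^\top v_b)^2=\frac12\,\E_0\sum_u(a^\top z_u)^2F_u^2+\frac{\pi}{4n}\|a\|_{V_i}^2\,\E_0[F^2].
\]
With Step~2 and \eqref{eq:sizes}, this shows $\E[X_b^2]\le C\iota^2\E[U_b]$. The same bounds show that $|X_b|\le C\iota^2\ell\alpha\le1$, except with probability $(NT)^{-40}$.

\emph{Step 4: summing over blocks.} Let $X_b'=X_b\one\{|X_b|\le1\}$, so that $|\E[X_b']|\le2\E[U_b]$. Using $e^y\le1+y+y^2$ for $|y|\le1$, a sufficiently large $C$ gives, conditionally as above,
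\[
\E\exp(\pm X_b'/\iota-CU_b)\le1 .
\]
The variables $X_b$ and $U_b$ are determined by the end of block $b+1$, which is the conditioning time of block $b+3$. The products over each residue class of blocks modulo $3$ are therefore supermartingales. With probability at least $1-(NT)^{-30}$, we obtain $|\sum_bX_b|\le C\iota(\iota+\sum_bU_b)$. To finish, note that
\[
\sum_bU_b\le1+2\|a\|_H^2+\frac1\ell\sum_u\delta_u^2,\qquad
a^\top H(\hat\theta-\theta^*)=\alpha^{-2}a^\top(\theta_0-\theta^*)+\sum_bX_b,
\]
and that $\alpha^{-2}|a^\top(\theta_0-\theta^*)|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

The oracle's count state is a Markov chain in which each service causes a retrial with probability $\bar r$. Call it the reference chain. Let $\mathcal V_u$ be the expected value of $\varphi(Q(s))$ in this chain, as a function of the count state in round $u$. Telescope $\mathcal V_u$ along the policy's trajectory. This gives the identity, where $\psi_{u,s}$ is the difference in value between a retrial and a departure in round $u$, and $\psi'_{u,s}$ is the difference between a pause and a reference service.

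Users in the reference chain are interchangeable. We may thus tag the user concerned and give that user the lowest priority after round $u$. The other users then evolve identically in all these cases. Consequently, $\psi_{u,s}$ lies between one half of and all of the probability that the tagged user, after a retrial, is present in round $s$.

For $\psi'_{u,s}$, give the tagged user the same sequence of outcomes and delays with and without the pause. Each attempt takes place in the first free round after the user becomes available, so the pause can only postpone the departure. Hence $\psi'_{u,s}$ lies between zero and the probability that the paused user is present in round $s$.

Let $\mathsf S$ be the number of rounds after $u$ in which the tagged user is present. After a retrial, $\mathsf S\ge1+\tau_u$, which gives the lower bound. In each of these rounds the tagged user is in orbit or in service, or another user is served. Rounds of the first two kinds number at most $C\bar\tau$ in expectation. Reveal each other user's total number of attempts on arrival. Wald's identity and Assumption~\ref{a:slack} give
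\[
\E[\mathsf S\wedge j]\le C(\bar\tau+Q(u))+(1-\eps)\,\E[\mathsf S\wedge j]\qquad\text{for every }j.
\]
So $\E[\mathsf S]\le C(\bar\tau+Q(u))$. This bounds $\sum_s\psi_{u,s}$, and Markov's inequality bounds the individual terms. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Put $\tilde x_u=\chi_u\xi_ux_u$ and $\mathsf E=\sum_{s\le t}\|\sum_ug_{s-u}\tilde x_u\|_2^2$.

\emph{Step 1: information is bounded by $\mathsf E$.} Let $Y'_s$ be $Y_s$ minus the open retrials. It is the only observation whose conditional distribution depends on $\sigma$. With $\kappa=1/(2+4\eta)$, \eqref{eq:lin} gives $q_u=\kappa(4\eta-\gamma\xi_ux_u^\top\sigma)+O(\eta^3)$. Let $\sigma^{(i)}$ be $\sigma$ with coordinate $i$ set to zero, and let
\[
\mu_{s,i}=\kappa\sum_ug_{s-u}\chi_u\bigl(4\eta-\gamma\xi_ux_u^\top\sigma^{(i)}\bigr)\in[0,4\eta].
\]
The coordinates of $\sigma$ are independent, so the chain rule for mutual information gives
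\[
\mathrm I(\sigma_i;\cO)\le\mathrm I(\sigma_i;\cO\mid\sigma^{(i)})\le\sum_{s\le t}\E\,\mathrm{KL}\bigl(\mathrm{law}(Y_s'\mid\sigma,\text{earlier observations})\,\big\|\,\mathrm{Poi}(\lambda+\mu_{s,i})\bigr).
\]
By convexity, we may also condition on which hidden retrials have already returned and when. Then $Y'_s$ is a $\mathrm{Poi}(\lambda)$ variable plus independent Bernoulli variables. There is one for each $u$ with $\chi_u=1$ that has not yet produced a return, and its mean is $q_ug_{s-u}/(1-q_u\sum_{l<s-u}g_l)$. The sum $\mu_s$ of these means is at most $5\eta$, and
\[
\mu_s-\mu_{s,i}=-\kappa\gamma\sigma_i\sum_ug_{s-u}\tilde x_{u,i}-\sum_{u\text{ returned}}q_ug_{s-u}+O(\eta^2).
\]
Each service has a hidden retrial with probability at most $4\eta$. By Jensen's inequality, the middle sum has second moment $O(\eta^3)$.

Both laws under comparison have the form $\mathrm{Poi}(\lambda)+X$, with $X$ independent and $\Pr(X=j)\le(5\eta)^j/j!$. The density of such a law with respect to $\mathrm{Poi}(\lambda)$ at $y$ is
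\[
\sum_j\Pr(X=j)\,j!\binom yj\lambda^{-j}=1+\E[X]\,(y/\lambda-1)+O(\eta^2\,5^y).
\]
The density of $\mathrm{Poi}(\lambda+\mu_{s,i})$ is at least $e^{-4\eta}$, and $25^y$ is integrable. So the $\chi^2$ divergence, and hence the KL divergence, is at most $C((\mu_s-\mu_{s,i})^2+\eta^4)$. Pinsker's inequality now gives
\begin{equation}\label{eq:post}
\E\|\bar\sigma\|_2^2\le2\sum_i\mathrm I(\sigma_i;\cO)\le C\gamma^2\,\E[\mathsf E]+Cdt\eta^3 .
\end{equation}

\emph{Step 2: no policy makes $\mathsf E$ large.} Read the contexts of successive arrivals from an i.i.d.\ list. Except with probability $e^{-t/C}$, only the first $2t$ entries are used, and always $\mathsf E\le t$. Each $\tilde x_u$ is zero or a signed entry, and no entry is used twice. There are at most $(4t+1)^t$ such assignments.

For a fixed assignment, $d\,\mathsf E=\sum_{i\le d}\|\mathsf G\varepsilon_i\|_2^2$, where the $\varepsilon_i$ are independent Rademacher vectors and $\mathsf G$ consists of columns of the convolution matrix of $g$. Thus $\|\mathsf G\|_{\rm op}\le1$ and $\|\mathsf G\|_F^2\le t/D$. For a standard Gaussian vector $\zeta$,
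\[
\E\, e^{\|\mathsf G\varepsilon\|_2^2/4}=\E\, e^{\zeta^\top\mathsf G\varepsilon/\sqrt2}\le\E\, e^{\|\mathsf G^\top\zeta\|_2^2/4}=\det(\mathbf I-\mathsf G\mathsf G^\top/2)^{-1/2}\le e^{t/(2D)}.
\]
Bound the maximum of $e^{d\mathsf E/4}$ over assignments by the sum, and apply Jensen's inequality. This gives
\[
\E[\mathsf E]\le\frac{2t}D+\frac{4t\log(4t+1)}d+1\le\frac{Ct\log t}{\min\{d,D\}}.
\]
Since $t\eta^3\le c_0^3d^{9/2}t^{-1/2}\log^{-9/2}t$, \eqref{eq:post} yields $\E\|\bar\sigma\|_2^2\le Cc_0^2d/\log^2t$.

\emph{Step 3.} The Gram matrix of the first $2t$ list entries has mean $(2t/d)\mathbf I$, and its expected Frobenius distance from the mean is at most $\sqrt{2t}$. Hence $\E\|\sum_ux_ux_u^\top\|_{\rm op}\le Ct/d$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{u\le t}|x_u^\top\bar\sigma|\le\Bigl(t\;\E\Bigl\|\sum_ux_ux_u^\top\Bigr\|_{\rm op}\;\E\|\bar\sigma\|_2^2\Bigr)^{1/2}\le\frac{Cc_0t}{\log t}. \qquad\qed
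\]

\section{Auxiliary lemmas}

We record the standard least squares bound in the form used above.

\begin{lemma}\label{lem:ls}
Let $\mathcal F$ be a class of $[0,1]$-valued functions, $C$-Lipschitz in a parameter of norm at most $C$ in $\mathbb R^{d+1}$. Take $n\le T$ i.i.d.\ samples with regression function $f\in\mathcal F$ and conditionally subexponential noise of norm at most $v\in[1,T]$. Perturb each label arbitrarily by at most $b$. With probability at least $1-T^{-21}$, the least squares estimate satisfies $\|\hat f-f\|_{L^2}^2\le C(v^2d\log T/n+b^2)$.
\end{lemma}

\begin{proof}
With the empirical inner product, optimality gives $\|\hat f-f\|_n^2\le2\langle\text{noise},\hat f-f\rangle_n+2b\|\hat f-f\|_n$. Let $s=Cd\log T/n$. Bernstein's inequality on a $T^{-3}$-net of parameters gives, for all $f'\in\mathcal F$,
\[
|\langle\text{noise},f'-f\rangle_n|\le Cv\bigl(\sqrt s\,\|f'-f\|_n+s\bigr),\qquad \|f'-f\|_{L^2}^2\le2\|f'-f\|_n^2+Cs .
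\]
Combining the three inequalities proves the claim.
\end{proof}

\end{document}
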